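\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Rm}{R_{\max}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf Logarithmically Many Rivals Determine Maximum Regret within a Factor of Two, with a Sharp Threshold for Unrelated Machine Scheduling with Setup Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-max regret problems are commonly solved by generating worst-case scenarios one at a time, which can take exponentially many rounds. We prove that for any finite solution set $\Phi$, any objective and any scenario set on which the maxima are attained, the clairvoyant optimum can be replaced by the best of at most $2\log_2(|\Phi|+1)$ fixed solutions. This changes the maximum regret of every solution by a factor of at most two. We also give a randomized iterative relaxation algorithm that certifies ratio two. For makespan scheduling of $n$ jobs on $m$ unrelated machines, with processing times and sequence-dependent setup times ranging over an arbitrary rational polytope, it needs an expected $O(n^2\log(n+m))$ exact solutions of polynomial-size mixed-integer programs. More generally, ratio two is achievable in expected polynomial time with an NP oracle whenever feasibility and the regret of one solution against another are computable in polynomial time. The factor is sharp: on unrelated machines with interval processing times, it is $\Sigma_2^p$-hard to distinguish optimal regret $1$ from $2$. With precedence constraints and setups, it is $\Sigma_2^p$-hard to distinguish $0$ from $1$.
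\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A production schedule often has to be fixed before the durations of its jobs are known. The min-max regret criterion judges it by the most time it can lose against a scheduler who knows these durations. Computing this loss for one schedule already involves an optimization over all schedules, and minimizing it adds a second layer.

Gao et al.\ \cite{gao} study this criterion for the makespan on unrelated parallel machines with sequence-dependent setup times and interval processing times, a problem they call RUPMSS. They reduce the evaluation of a schedule to $m$ deterministic problems and build a local search on this reduction. Their experiments expose two obstacles. The exact \underline{I}terative \underline{R}elaxation algorithm (IR), which adds one worst-case scenario per round, stalls at about twenty jobs. The local search, in turn, spends most of its time evaluating regret. They leave uncertain setup times, relative regret and distributional uncertainty for future work.

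Both obstacles are common in regret optimization, and they lead to two questions. Can a schedule of nearly minimum regret be found and certified with polynomially many calls to a mixed-integer linear programming (MILP) solver? Can the maximum regret of \emph{all} schedules be estimated from a small amount of information that is computed once? Some hard computation is unavoidable. With a single scenario the optimal regret is zero, so any finite approximation ratio solves the NP-hard deterministic problem.

We answer both questions positively with a factor of two, and show that no smaller factor is possible. The algorithm changes IR in two ways. Each evaluated schedule is kept as a \emph{rival}, against which later schedules must perform well in all scenarios. The master problem optimizes a \emph{random linear objective} over the schedules that might still have less than half the regret of the incumbent.

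Our contributions are the following.
\begin{enumerate}
\item \textbf{Small portfolios.} In every min-max regret problem with a finite solution set $\Phi$ and attained maxima, there is a set $Q$ of at most $2\log_2(|\Phi|+1)$ solutions such that
\[
\tfrac12\Rm(\pi)\le \max_{s\in S}\Big(F(\pi,s)-\min_{\sigma\in Q}F(\sigma,s)\Big)\le \Rm(\pi)\qquad\text{for all }\pi\in\Phi .
\]
Here $F(\pi,s)$ is the cost of $\pi$ in scenario $s$, and $\Rm$ is the maximum regret. No linearity, convexity or symmetry is assumed (Theorem~\ref{thm:portfolio}).

\item \textbf{Polynomially many iterations.} The \underline{R}andomized \underline{I}terative \underline{R}elaxation algorithm (RIR), with exactly solved subproblems, returns a certified $2$-approximation (Theorem~\ref{thm:rir}). For RUPMSS with processing and setup times in an arbitrary rational polytope, it solves an expected $O(n^2\log(n+m))$ MILPs. This count does not depend on the polytope or on the size of the data (Theorem~\ref{thm:milp}).

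\item \textbf{Evaluation of all solutions.} If feasibility and pairwise regret are computable in polynomial time, a portfolio of polynomial size can be built in expected polynomial time with an NP oracle (Theorem~\ref{thm:oracle}). Afterwards any solution can be evaluated within a factor of two without the oracle. For RUPMSS this also gives ratio two for distributionally robust regret under support and mean constraints, and a relative regret ratio at most the square of the optimal one when makespans are positive (Corollary~\ref{cor:criteria}).

\item \textbf{Sharpness.} For RUPMSS with intervals and no setups, any ratio below two is $\Sigma_2^p$-hard, and any factor below two can require exponentially large portfolios (Theorem~\ref{thm:two}). If precedence constraints are added to RUPMSS, every finite ratio is $\Sigma_2^p$-hard (Theorem~\ref{thm:prec}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:pair} proves the portfolio theorem. Section~\ref{sec:elim} analyzes the random objective, and Section~\ref{sec:rir} derives the algorithms. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

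\section{Literature Review}\label{sec:lit}

Min-max regret optimization is surveyed by Kouvelis and Yu \cite{ky} and by Aissi et al.\ \cite{abv}. Its main general approximation result is due to Kasperski and Zieli\'nski \cite{kz06} and was extended by Conde \cite{conde}: for a linear objective and interval costs, an optimal solution of the midpoint scenario has ratio two. The argument uses the linearity of the objective and the central symmetry of the scenario set. For $K$ listed scenarios, aggregation methods give ratios proportional to $K$ \cite{gc}. Ganesh et al.\ \cite{gmp} treat the traveling salesman and Steiner tree problems in polynomial time, under a weaker guarantee that also multiplies the clairvoyant optimum by a constant.

As for hardness, Deineko and Woeginger \cite{dw} prove that the interval regret knapsack problem is $\Sigma_2^p$-complete. Gr\"une and Wulf \cite{gw} and Gr\"une et al.\ \cite{gow} establish this for large classes of problems with linear objectives. Kasperski and Zieli\'nski \cite{kz26} give constant inapproximability bounds for problems whose deterministic versions are polynomially solvable.

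As for the makespan, Kouvelis et al.\ \cite{kdv} study regret in the two-machine flow shop, Xu et al.\ \cite{xu} on identical machines, and Artigues et al.\ \cite{artigues} in project scheduling. These papers develop exact methods and heuristics. Gao et al.\ \cite{gao} bound the regret of the midpoint schedule by a multiple of the midpoint makespan, which does not compare it with the optimal regret.

Constraint generation for regret goes back at least to Inuiguchi and Sakawa \cite{is}. Boutilier et al.\ \cite{bpps} organize it around pairwise regret, and Gilbert and Spanjaard \cite{gs} develop a double oracle method. Pairwise regret and cuts derived from competing solutions are therefore standard. We are not aware of a published method that certifies a constant ratio with polynomially many solver calls under general polyhedral uncertainty, even for a linear objective.

Our proofs use ideas from three other areas. First, pairwise regret satisfies the directed triangle inequality, so maximum regret behaves like eccentricity in a directed graph. Backurs et al.\ \cite{backurs} and Choudhary and Gold \cite{cg} approximate all eccentricities within $2+\delta$ and $2$, respectively, by sampling and discarding candidates. Section~\ref{sec:pair} is a version of their halving idea. Their algorithms scan all vertices, which here would mean all schedules. Second, the logarithmic bounds for domination in tournaments are due to Erd\H{o}s \cite{erdos}. Halving with an NP oracle underlies Cai's theorem $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ \cite{cai}, and Gilboa et al.\ \cite{ggkn} apply tournament domination to unambiguous problems in $\Sigma_2^p$. Third, Lemma~\ref{lem:drop} adapts Ta-Shma's proof \cite{tashma} of the isolation lemma \cite{mvv}. We turn it into a potential argument, which lets one call to an optimizer take the place of uniform sampling.

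\section{Problem Formulation}\label{sec:model}

We follow the model of \cite{gao}, but allow all times to be uncertain and mutually dependent. A schedule assigns each job to a machine and orders the jobs on each machine.

\medskip\noindent{\bf Notations}
\begin{description}
\item[$N,\ M$] the sets of $n$ jobs and $m$ machines; $N_0=N\cup\{0\}$, where $0$ marks the start of a sequence;
\item[$p^s_{ik}$] the processing time of job $k$ on machine $i$ in scenario $s$;
\item[$\tau^s_{ijk}$] the setup time between $j\in N_0$ and $k\in N$ on machine $i$ in scenario $s$;
\item[$S$] a nonempty rational polytope $\{s: As\le b\}$; the nonnegative times $p^s_{ik}$ and $\tau^s_{ijk}$ are among the coordinates of $s$;
\item[$\Phi$] the set of schedules, with $|\Phi|=m(m+1)\cdots(m+n-1)<(n+m)^n$.
\end{description}

\noindent{\bf Variables}
\begin{description}
\item[$x_{ijk}$] equal to $1$ if $k\in N$ directly follows $j\in N_0$ on machine $i$, and $0$ otherwise.
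\end{description}

The completion time of machine $i$ and the makespan of a schedule $\pi$ are
\[
F_i(\pi,s)=\sum_{j,k}(\tau^s_{ijk}+p^s_{ik})x_{ijk}=:a_i(\pi)^\top s,\qquad F(\pi,s)=\max_{i\in M}F_i(\pi,s).
\]
The vector $a_i(\pi)$ is linear in $x$. With $F^s_*=\min_\pi F(\pi,s)$, the regret is $R(\pi,s)=F(\pi,s)-F^s_*$. We seek a schedule attaining $R^*$, where
\begin{equation}\label{eq:rmax}
\Rm(\pi)=\max_{s\in S}R(\pi,s),\qquad R^*=\min_{\pi\in\Phi}\Rm(\pi).
\end{equation}
We call this problem \emph{polyhedral RUPMSS}. The problem of \cite{gao}, \emph{interval RUPMSS}, has fixed setups and a box of processing times. Adding the equations $p_{1k}^s=\dots=p_{mk}^s$ and removing setups gives the model of \cite{xu}.

The midpoint schedule has no bounded ratio, even for two jobs without setups. Let job $1$ take time $2$ on machine $1$. Let job $2$ take a time in $[0,3]$ on machine $2$ and time $2+\varepsilon$ on machine $3$, and let all other times be large. The midpoint schedule uses machine $2$ and has maximum regret $1-\varepsilon$. Using machine $3$ gives maximum regret $\varepsilon$.

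Most of our analysis needs none of the scheduling structure.

\begin{definition}
A \emph{regret problem} consists of a finite nonempty set $\Phi$, a nonempty set $S$ and a function $R:\Phi\times S\to[0,\infty)$ with $\min_{\pi}R(\pi,s)=0$ for every $s$. The \emph{pairwise regret} of $\pi$ against $\sigma$ is
\begin{equation}\label{eq:D}
D(\pi,\sigma)=\max_{s\in S}\big(R(\pi,s)-R(\sigma,s)\big).
\end{equation}
We require the maxima in \eqref{eq:rmax} and \eqref{eq:D} to be attained. A \emph{portfolio} is a nonempty set $Q\subseteq\Phi$, and we write $R_Q(\pi)=\max_{\sigma\in Q}D(\pi,\sigma)$.
\end{definition}

Since every scenario has a solution of regret zero, $R_Q\le R_\Phi=\Rm$. When $R(\pi,s)=F(\pi,s)-F^s_*$, the term $F^s_*$ cancels in \eqref{eq:D}, and
\[
R_Q(\pi)=\max_{s\in S}\Big(F(\pi,s)-\min_{\sigma\in Q}F(\sigma,s)\Big).
\]
This cancellation is the reason why $D$ can be easy to compute when $\Rm$ is not.

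\section{Theoretical Analysis on Pairwise Regret}\label{sec:pair}

Evaluating one solution yields two lower bounds on the maximum regret of every other solution.

\begin{definition}
Let $s^\sigma$ be any worst-case scenario of $\sigma\in\Phi$. The \emph{scenario cut} of $\sigma$ is the function $\pi\mapsto R(\pi,s^\sigma)$, and its \emph{rival cut} is $\pi\mapsto D(\pi,\sigma)$. For $H\subseteq\Phi$, put
\[
c_\sigma(\pi)=\max\{R(\pi,s^\sigma),\,D(\pi,\sigma)\},\qquad \ell_H(\pi)=\max_{\sigma\in H}c_\sigma(\pi),\qquad \ell_\emptyset=0 .
\]
\end{definition}

Clearly $0\le\ell_H\le\Rm$. IR uses only scenario cuts, and Appendix~\ref{app:ir} shows that these alone do not suffice. The two cuts complement each other. If the scenario cut of $\sigma$ is weak at $\pi$, then $\pi$ is much better than $\sigma$ in some scenario, so the rival cut of $\pi$ is strong at $\sigma$. To make this precise, define
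\begin{align*}
\pi\prec_1\sigma&\iff D(\pi,\sigma)<D(\sigma,\pi),\\
\pi\prec_2\sigma&\iff D(\pi,\sigma)-\Rm(\pi)<D(\sigma,\pi)-\Rm(\sigma).
\end{align*}
Both relations are \emph{asymmetric}: $\pi\prec\sigma$ and $\sigma\prec\pi$ never hold together, and in particular $\sigma\not\prec\sigma$. They need not be transitive.

\begin{lemma}\label{lem:exchange}
In every regret problem, the following hold for all $\pi,\sigma\in\Phi$.

(a) If $2c_\sigma(\pi)<\Rm(\sigma)$, then $\pi\prec_1\sigma$.

(b) If $2c_\sigma(\pi)<\Rm(\pi)$, then $\pi\prec_2\sigma$.

(c) If $\sigma'$ maximizes $D(\sigma,\cdot)$, then $s^\sigma$ can be chosen so that $R(\sigma',s^\sigma)=0$. With this choice, $c_\sigma\le R_{\{\sigma,\sigma'\}}$.
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $D(\sigma,\pi)\ge \Rm(\sigma)-R(\pi,s^\sigma)$. Hence
\begin{equation}\label{eq:exchange}
2c_\sigma(\pi)\ \ge\ R(\pi,s^\sigma)+D(\pi,\sigma)\ \ge\ \Rm(\sigma)+D(\pi,\sigma)-D(\sigma,\pi).
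\end{equation}
This gives (a) and (b). For (c), let $s$ attain $D(\sigma,\sigma')=\Rm(\sigma)$. Since $R(\sigma,s)\le\Rm(\sigma)$ and $R(\sigma',s)\ge0$, both inequalities are equalities. Thus $s$ is a worst-case scenario of $\sigma$, and $R(\pi,s)=R(\pi,s)-R(\sigma',s)\le D(\pi,\sigma')$ for every $\pi$.
\end{proof}

\begin{theorem}\label{thm:portfolio}
Every regret problem has a portfolio $Q$ with $|Q|\le2\log_2(|\Phi|+1)$ such that
\begin{equation}\label{eq:sandwich}
\tfrac12\Rm(\pi)\le R_Q(\pi)\le\Rm(\pi)\qquad\text{for all }\pi\in\Phi .
\end{equation}
\end{theorem}

\begin{proof}
A nonempty set $C\subseteq\Phi$ contains at most $\binom{|C|}{2}$ ordered pairs with $\pi\prec_2\sigma$. So for some $\sigma\in C$, at most $(|C|-1)/2$ elements $\pi\in C$ satisfy $\pi\prec_2\sigma$.

Start with $C_0=\Phi$. While $C_{t-1}\neq\emptyset$, choose such an element $\sigma_t$ of $C_{t-1}$ and let $C_t=\{\pi\in C_{t-1}:\pi\prec_2\sigma_t\}$. Then $|C_t|+1\le(|C_{t-1}|+1)/2$, so there are at most $\log_2(|\Phi|+1)$ steps. Let $Q$ consist of all the $\sigma_t$ and their partners $\sigma_t'$ from Lemma~\ref{lem:exchange}(c). Every $\pi$ is removed at some step $t$, where $\pi\not\prec_2\sigma_t$. Parts (b) and (c) give $R_Q(\pi)\ge c_{\sigma_t}(\pi)\ge\Rm(\pi)/2$.
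\end{proof}

Lemma~\ref{lem:exchange} also contains the midpoint theorem of \cite{kz06}. If $F$ is linear in $s$ and $S$ is symmetric about $\bar s$, then $D(\pi,\sigma)-D(\sigma,\pi)=2(F(\pi,\bar s)-F(\sigma,\bar s))$. An optimal solution $\sigma$ of $\bar s$ then has no $\pi\prec_1\sigma$, and part (a) gives $\Rm(\sigma)\le2R^*$. In general $\prec_1$ can have cycles, and we need a way to search through it.

\section{Random Objective Elimination Method}\label{sec:elim}

The proof of Theorem~\ref{thm:portfolio} chooses $\sigma_t$ by counting in an exponentially large set. We now replace counting by linear optimization.

Represent the solutions as distinct subsets of a finite set $E$, all of the same size $\kappa\ge1$. A schedule is represented by its $n$ triples $(i,j,k)$ with $x_{ijk}=1$, so $\kappa=n$. A binary vector of length $\nu$ is represented by its $\nu$ pairs (position, value), so $\kappa=\nu$.

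A \emph{random objective} is a vector $w$ with independent geometric coordinates,
\begin{equation}\label{eq:geom}
\Pr[w_e=h]=(1-\theta)\theta^h\quad(e\in E,\ h=0,1,2,\dots),\qquad \theta=\frac{\kappa}{\kappa+1}.
\end{equation}
Each coordinate has mean $\kappa$. Write $w(\pi)=\sum_{e\in\pi}w_e$, and measure the size of a set $C\subseteq\Phi$ by
\[
\Psi(C)=\E\Big[\max_{\pi\in C}w(\pi)\Big],
\]
where the maximum over the empty set is $0$. The function $\Psi$ is nonnegative and monotone under inclusion.

\begin{lemma}\label{lem:drop}
(a) $\Psi(\Phi)\le(2\kappa+1)(\kappa+\ln|\Phi|)$.

(b) Let $C'\subseteq C\subseteq\Phi$ with $C\neq\emptyset$. For each $w$, let $g(w)$ be any maximizer of $w$ over $C$. Then
\[
\Psi(C)-\Psi(C')\ge \tfrac13\Pr[g(w)\notin C'].
\]
\end{lemma}

\begin{proof}
(a) For $z=1+1/(2\kappa)$ we have $\E[z^{w_e}]=(1-\theta)/(1-\theta z)=2$. By Jensen's inequality,
\[
z^{\Psi(\Phi)}\le\sum_{\pi\in\Phi}\E[z^{w(\pi)}]=2^\kappa|\Phi|.
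\]
Take logarithms and use $\ln z\ge1-1/z=1/(2\kappa+1)$.

(b) Obtain $w^+$ from $w$ by adding $1$ to the $\kappa$ coordinates in $g(w)$. The weight of $g(w)$ rises by $\kappa$, and that of any other solution by at most $\kappa-1$. So $g(w)$ is the unique maximizer of $w^+$ over $C$. We can therefore recover $g(w)$, and then $w$, from $w^+$. The map $w\mapsto w^+$ is thus injective.

By \eqref{eq:geom}, the vector $w^+$ has $\theta^\kappa>1/3$ times the probability of $w$. Hence the set $W=\{w^+:g(w)\notin C'\}$ has probability at least $\frac13\Pr[g(w)\notin C']$. For an objective in $W$, the unique maximizer over $C$ has positive weight and lies outside $C'$. Since weights are integers, the maximum over $C$ exceeds the maximum over $C'$ by at least $1$. For all other objectives the difference is nonnegative.
\end{proof}

\begin{theorem}\label{thm:elim}
Let $\prec$ be an asymmetric relation on $\Phi$, and let $C_0\subseteq\Phi$. Consider a process which, while $C_{t-1}\ne\emptyset$, selects $\sigma_t\in C_{t-1}$ and passes to any set
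\[
C_t\subseteq\{\pi\in C_{t-1}:\pi\prec\sigma_t\}.
\]
Let $T$ be its number of steps.

(a) If $\sigma_t$ maximizes a fresh random objective over $C_{t-1}$, with ties broken by any rule depending on the past and on that objective, then $\E[T]\le6(2\kappa+1)(\kappa+\ln|\Phi|)$.

(b) If $\sigma_t$ is drawn uniformly from $C_{t-1}$, then $\E[T]\le\log_2(|\Phi|+1)$.
\end{theorem}

\begin{proof}
(a) Condition on the past, with $C=C_{t-1}\ne\emptyset$, and let $g(w)$ be the solution selected under objective $w$. Let $w$ be the objective that is drawn, and let $w'$ be an independent copy. For fixed $w$, Lemma~\ref{lem:drop}(b) with $C'=\{\pi\in C:\pi\prec g(w)\}\supseteq C_t$ gives
\[
\Psi(C_{t-1})-\Psi(C_t)\ge\tfrac13\Pr\nolimits_{w'}\big[g(w')\not\prec g(w)\big].
\]
The events $g(w')\prec g(w)$ and $g(w)\prec g(w')$ are disjoint and equally likely, so each has probability at most $1/2$. Averaging over $w$ shows that $\Psi$ falls by at least $1/6$ in expectation. Summing over the steps gives $\frac16\sum_{t\ge1}\Pr[T\ge t]\le\Psi(\Phi)$. Now apply Lemma~\ref{lem:drop}(a).

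(b) Counting pairs gives $\E[\,|C_t|+1\mid\text{past}\,]\le(|C_{t-1}|+1)/2$. By concavity, the nonnegative quantity $\log_2(|C_t|+1)$ falls by at least $1$ in expectation at each step. Sum as before.
\end{proof}

\section{Randomized Iterative Relaxation Algorithm}\label{sec:rir}

\subsection{The algorithm}

The algorithm stores the set $H$ of evaluated solutions and the least maximum regret $U$ among them.

\medskip\hrule\smallskip
\noindent\emph{Randomized Iterative Relaxation Algorithm (RIR)}
\smallskip\hrule
\begin{enumerate}
\setlength{\itemindent}{14pt}
\item[\emph{Step 1.}] Set $H\leftarrow\emptyset$ and $U\leftarrow+\infty$.
\item[\emph{Step 2.}] Draw a fresh objective $w$ from \eqref{eq:geom}. Maximize $w(\pi)$ over
$C=\{\pi\in\Phi: 2\ell_H(\pi)<U\}$.
If $C$ is empty, go to Step 5. Otherwise let $\sigma$ be a maximizer.
\item[\emph{Step 3.}] Compute $\Rm(\sigma)$ and a worst-case scenario $s^\sigma$. If $\Rm(\sigma)<U$, set $U\leftarrow\Rm(\sigma)$ and $\hat\pi\leftarrow\sigma$.
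\item[\emph{Step 4.}] Add $\sigma$ to $H$, with both of its cuts, and go to Step 2.
\item[\emph{Step 5.}] Output $\hat\pi$ and the lower bound $U/2$.
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{thm:rir}
For every regret problem whose solutions are represented by $\kappa$-element sets, RIR evaluates an expected number of at most $6(2\kappa+1)(\kappa+\ln|\Phi|)$ solutions. Its output always satisfies $\Rm(\hat\pi)=U\le2R^*$.
\end{theorem}

\begin{proof}
The function $\ell_H$ only increases and $U$ only decreases, so the sets $C$ are nested. If $\pi$ remains in $C$ after $\sigma$ is added, then $2c_\sigma(\pi)<U\le\Rm(\sigma)$. Lemma~\ref{lem:exchange}(a) gives $\pi\prec_1\sigma$, so Theorem~\ref{thm:elim}(a) applies. At termination, $\Rm(\pi)\ge\ell_H(\pi)\ge U/2$ for every $\pi\in\Phi$.
\end{proof}

If a uniform sampler for $C$ is available, Theorem~\ref{thm:elim}(b) reduces the expected number of evaluations to at most $\log_2(|\Phi|+1)$.

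\subsection{Scheduling with uncertain processing and setup times}

A rival cut involves all scenarios at once. For the makespan, it nevertheless has a compact linear description.

\begin{theorem}\label{thm:milp}
For polyhedral RUPMSS, a schedule with $\Rm(\hat\pi)\le2R^*$ can be found by solving an expected $O(n^2\log(n+m))$ MILPs exactly. Apart from random objective coefficients of mean $n$, these programs have polynomial size. The only integer variables of the master problems are the $x_{ijk}$.
\end{theorem}

\begin{proof}
Exchanging the maxima over scenarios and machines gives
\begin{equation}\label{eq:lp}
D(\pi,\sigma)=\max_{i\in M}\ \max\big\{a_i(\pi)^\top s-z:\ As\le b,\ \ a_f(\sigma)^\top s\le z\ \ (f\in M)\big\}.
\end{equation}
Each inner linear program is feasible and bounded. By duality, for a given $r$ and nonempty $H$, the condition $\ell_H(\pi)\le r$ holds if and only if there are $\lambda,\mu\ge0$ such that, for all $i\in M$ and $\sigma\in H$,
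\begin{align}
&a_i(\pi)^\top s^\sigma-F_*^{s^\sigma}\le r,\label{eq:m1}\\
&A^\top\mu^{i\sigma}+\sum_{f\in M}\lambda^{i\sigma}_f a_f(\sigma)=a_i(\pi),\qquad \sum_{f\in M}\lambda^{i\sigma}_f=1,\qquad b^\top\mu^{i\sigma}\le r.\label{eq:m2}
\end{align}
Constraints \eqref{eq:m1} are the scenario cuts, and constraints \eqref{eq:m2} are the rival cuts. Since $\sigma$ is fixed, both are linear in $(x,\lambda,\mu)$.

The set $\Phi$ is described by binary $x_{ijk}$ ($j\neq k$) and continuous positions $o_k\in[1,n]$ satisfying
\[
\sum_{i,j}x_{ijk}=1,\qquad \sum_{k}x_{i0k}\le1,\qquad \sum_{k}x_{ijk}\le\sum_{h\in N_0}x_{ihj},\qquad o_k\ge o_j+1-n\Big(1-\sum_i x_{ijk}\Big),
\]
where the free indices range over $i\in M$ and $j,k\in N$.

Step 3 maximizes $F_i(\sigma,s)-F(\sigma',s)$ over $i\in M$, $\sigma'\in\Phi$ and $s\in S$. Write this as in \eqref{eq:lp}, with binary variables selecting $i$ and $\sigma'$. The only nonlinear terms are products of a binary variable and a bounded coordinate of $s$, and these have exact linearizations. So Step 3 is one MILP. With the optimal $i$ and $\sigma'$ fixed, take $s^\sigma$ from an optimal vertex of the remaining linear program. By the proof of Lemma~\ref{lem:exchange}(c), $F_*^{s^\sigma}=F(\sigma',s^\sigma)$.

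By Cramer's rule, we can compute in advance an integer $\Delta$ of polynomial length that bounds the denominators of all possible values of $U$ and $\ell_H(\pi)$. The strict inequality in Step 2 is then equivalent to $\ell_H(\pi)\le r$ with $r=(U-\Delta^{-2})/2$. Thus Step 2 is also one MILP.

Finally, apply Theorem~\ref{thm:rir} with $\kappa=n$ and $\ln|\Phi|\le n\ln(n+m)$. Restart whenever the number of iterations exceeds twice the stated bound. This keeps $H$ polynomially bounded, and by Markov's inequality each run succeeds with probability at least $1/2$.
\end{proof}

The small tolerance can be avoided by using $r=U/(2+\varepsilon)$ and stopping if $U=0$. The same proof gives ratio $2+\varepsilon$ with the same iteration bound.

\subsection{Evaluating all solutions at once}

RIR certifies the optimal value. Eliminating with $\prec_2$ instead of $\prec_1$ approximates the whole function $\Rm$.

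\begin{theorem}\label{thm:oracle}
Consider a class of regret problems with $\Phi\subseteq\{0,1\}^\nu$, where $\nu$ is polynomial in the input length. Suppose that membership in $\Phi$ is decidable in polynomial time, and that $D(\pi,\sigma)$ is rational and computable in polynomial time. Then a zero-error algorithm with an NP oracle finds, in expected polynomial time,

(a) a portfolio $Q$ of size $O(\nu^2)$ satisfying \eqref{eq:sandwich}, and

(b) a solution $\hat\pi$ with $\Rm(\hat\pi)\le2R^*$.

\noindent The same holds if $\exp D(\pi,\sigma)$, in place of $D(\pi,\sigma)$, is rational and computable in polynomial time.
\end{theorem}

\begin{proof}
Start with a portfolio $Q$ consisting of any one solution, and let
\[
C=\{\pi\in\Phi:2R_Q(\pi)<\Rm(\pi)\}.
\]
Membership in $C$ has a witness that is checkable in polynomial time, namely a solution $\sigma$ with $D(\pi,\sigma)>2R_Q(\pi)$. By binary search and by fixing bits one at a time, the oracle therefore lets us test whether $C$ is empty and maximize a linear objective over $C$. In the same way we can optimize $D(\sigma,\cdot)$ or $R_Q$ over $\Phi$.

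While $C\neq\emptyset$, let $\sigma$ maximize a fresh random objective over $C$. Find $\sigma'$ maximizing $D(\sigma,\cdot)$, and add $\sigma$ and $\sigma'$ to $Q$. The sets $C$ are nested. By Lemma~\ref{lem:exchange}(c), each remaining $\pi$ satisfies $2c_\sigma(\pi)\le2R_Q(\pi)<\Rm(\pi)$, so $\pi\prec_2\sigma$ by part (b). Theorem~\ref{thm:elim}(a) with $\kappa=\nu$ bounds the expected number of steps by $O(\nu^2)$. Restarting as in Theorem~\ref{thm:milp} bounds $|Q|$ in every successful run. The weights \eqref{eq:geom} can be generated from fair bits in expected polynomial time.

When $C$ is empty, \eqref{eq:sandwich} holds. A minimizer $\hat\pi$ of $R_Q$ then satisfies $\Rm(\hat\pi)\le2\min_\pi R_Q(\pi)\le2R^*$. For the last statement, exponentiate all comparisons.
\end{proof}

For polyhedral RUPMSS we may use $\kappa=n$, which gives $|Q|=O(n^2\log(n+m))$. After this preprocessing, any schedule is evaluated within a factor of two by the $m|Q|$ linear programs \eqref{eq:lp}. No further deterministic scheduling problem has to be solved.

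Formula \eqref{eq:lp} applies whenever $S$ is a rational polytope and $F(\pi,\cdot)$ is the maximum of polynomially many affine functions that can be listed from $\pi$ in polynomial time. Theorem~\ref{thm:oracle} thus covers all linear $0$--$1$ problems with polynomial-time feasibility tests under polyhedral cost uncertainty. It also covers permutation flow shops with a fixed number of machines.

\subsection{Relative and distributionally robust regret}

\begin{corollary}\label{cor:criteria}
For polyhedral RUPMSS, each of the following can be found by a zero-error algorithm in expected polynomial time with an NP oracle.

(a) Suppose that all makespans are positive, and let $\rho(\pi)=\max_{s\in S}F(\pi,s)/F^s_*$. One can find $\hat\pi$ with $\rho(\hat\pi)\le(\min_\pi\rho(\pi))^2$.

(b) Let $\mathcal P$ be the set of distributions on $S$ whose mean lies in a given nonempty rational polytope $S'\subseteq S$. One can find a $2$-approximate minimizer of
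\[
\max_{P\in\mathcal P}\Big(\E_P F(\pi,s)-\min_{\sigma\in\Phi}\E_PF(\sigma,s)\Big).
\]
\end{corollary}

\begin{proof}
(a) Use $R(\pi,s)=\ln(F(\pi,s)/F_*^s)$. Then $\exp D(\pi,\sigma)$ is given by \eqref{eq:lp} with the objective $a_i(\pi)^\top s/z$. These are linear-fractional programs with positive denominators, and so are solvable in polynomial time. Apply Theorem~\ref{thm:oracle}.

(b) Treat distributions as scenarios. Then $D(\pi,\sigma)=\sup_{P}\E_P[\max_i G_i(s)]$, where $G_i(s)=F_i(\pi,s)-F(\sigma,s)$ is concave. Partition $S$ according to the first index $i$ attaining the maximum. Move the mass $q_i$ of part $i$ to its conditional mean $s_i$. The overall mean is unchanged, and $\E_P[\max_iG_i]\le\sum_iq_iG_i(s_i)$ by Jensen's inequality.

With $v_i=q_is_i$, it follows that $D(\pi,\sigma)$ is at most the maximum of $\sum_i(a_i(\pi)^\top v_i-z_i)$ subject to
\[
Av_i\le q_ib,\quad a_f(\sigma)^\top v_i\le z_i\quad(i,f\in M),\qquad q\ge0,\quad\sum_iq_i=1,\quad\sum_iv_i\in S'.
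\]
Conversely, $q_i=0$ forces $v_i=0$ because $S$ is bounded. A feasible point therefore defines a distribution in $\mathcal P$ with atoms $v_i/q_i$, under which $\E[\max_iG_i]$ is at least the objective value. So $D(\pi,\sigma)$ is attained and equals the value of this linear program. Apply Theorem~\ref{thm:oracle}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\varphi(\alpha,\beta)$ be a CNF formula in two groups of variables. Call an assignment $\alpha$ \emph{blocking} if no $\beta$ satisfies $\varphi(\alpha,\beta)$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete \cite{stock}. A zero-error algorithm solving this problem in expected polynomial time with an NP oracle would give $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$, and the polynomial hierarchy would collapse.

We say that $\sigma$ \emph{dominates} $\pi$ if $F(\sigma,s)\le F(\pi,s)$ for all $s\in S$. If every schedule is dominated by a member of some family, then both $F^s_*$ and $R^*$ are attained in that family.

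\subsection{The factor two cannot be improved}

\begin{theorem}\label{thm:two}
Consider interval RUPMSS with zero setup times and polynomially bounded integer data, where all uncertain times belong to one machine and have the interval $[0,1]$.

(a) It is $\Sigma_2^p$-hard to distinguish $R^*=1$ from $R^*=2$. Unless the polynomial hierarchy collapses, no zero-error algorithm running in expected polynomial time with an NP oracle guarantees $\Rm(\hat\pi)<2R^*$ whenever $R^*>0$.

(b) For every $q\ge4$ there is an instance with $3q+4$ jobs in which every portfolio satisfying $\min_\pi R_Q(\pi)>R^*/2$ has at least $2^q$ members.
\end{theorem}

\begin{proof}
Let $\varphi$ have $g$ clauses and $q\ge4$ variables in the group $\alpha$. Form $\psi(\gamma,\beta,\omega)$ by substituting $\bar\gamma_h$ for each $\alpha_h$ and adding the new literal $\bar\omega$ to every clause. Thus $\psi$ holds if and only if $\omega=0$ or $\varphi(\bar\gamma,\beta)$ holds.

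Put $K=2g+q$. There are machines $M_0$ and $M_1$, and a machine $M_l$ for each literal $l$ over $\gamma,\beta,\omega$. There is one base job, one job per variable, one job per clause, and one indicator job for each literal over $\gamma,\omega$. Their processing times are listed below. All times not listed equal $K+2$.

\begin{center}
\begin{tabular}{lll}
\toprule
Job & Machine & Time\\
\midrule
base & $M_0$ & $K+2-q$\\
variable $v$ & $M_v$ or $M_{\bar v}$ & $K$\\
clause & $M_l$, for $l$ in the clause & $2$\\
indicator of $l$ & $M_{\bar l}$ & $2$\\
indicator of a literal $l$ over $\gamma$ & $M_0$ & $\xi_l\in[0,1]$\\
indicator of $\omega$ & $M_0$ & $q-2$\\
indicator of $\bar\omega$ & $M_1$ & $K+1$\\
\bottomrule
\end{tabular}
\end{center}

A satisfying assignment of $\psi$ gives a \emph{canonical} schedule. The base job goes to $M_0$. Each variable job goes to the machine of its false literal, and each clause job to the machine of a true literal. The indicator of a false literal $l$ goes to $M_{\bar l}$, and the indicators of true literals go to $M_0$ or $M_1$ as listed. Every literal machine then has load at most $\max\{K,2g+2\}=K$.

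Write $\xi(\gamma)$ for the sum of $\xi_l$ over the $q$ literals made true by $\gamma$. For every $\alpha$, the choice $\omega=0$, $\gamma=\alpha$ gives a canonical schedule $A_\alpha$. For every nonblocking $\alpha$, the choice $\omega=1$, $\gamma=\bar\alpha$ gives a canonical schedule $B_\alpha$. Their makespans are
\begin{equation}\label{eq:AB}
F(A_\alpha,\xi)=K+\max\{1,\ 2-q+\xi(\alpha)\},\qquad F(B_\alpha,\xi)=K+\xi(\bar\alpha),
\end{equation}
and every canonical schedule has one of these makespan functions.

Every schedule is dominated by a canonical one. Indeed, suppose that it uses an unlisted time, or puts a variable job on the same machine as another job. Then its makespan is at least $K+2$, and each $A_\alpha$ dominates it. Otherwise its variable jobs define a satisfying assignment of $\psi$, and the indicators of all true literals are on $M_0$ or $M_1$. The canonical schedule of that assignment dominates it.

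Since $F(A_\alpha,\xi)\in[K+1,K+2]$, we have $D(A_\alpha,A_{\alpha'})\le1$. Equality holds for $\alpha'\ne\alpha$, as is seen by setting $\xi_l=1$ on the literals of $\alpha$ and $\xi_l=0$ elsewhere. The maximum of $\xi(\alpha)-\xi(\bar\alpha')$ is the number of positions in which $\alpha$ and $\alpha'$ agree. Hence \eqref{eq:AB} gives
\begin{equation}\label{eq:DAB}
D(A_\alpha,B_{\alpha'})=\begin{cases}2,&\alpha=\alpha',\\ 1,&\alpha\ne\alpha'.\end{cases}
\end{equation}
So $\Rm(A_\alpha)$ equals $1$ if $\alpha$ is blocking, and $2$ otherwise. The scenario $\xi\equiv1$ gives $\Rm(B_\alpha)\ge q-2\ge2$. Therefore $R^*=1$ if a blocking assignment exists, and $R^*=2$ otherwise. An algorithm as in (a) would return a schedule with $\Rm(\hat\pi)<2$ exactly in the first case, and one NP query tests this inequality. This proves (a).

For (b), take $\varphi$ with no clauses and no variables $\beta$. There are $3q+4$ jobs, no assignment is blocking, and $R^*=2$. Replacing each member of $Q$ by a canonical schedule that dominates it does not decrease $R_Q$. After this replacement, $R_Q(A_\alpha)>1$ requires $B_\alpha\in Q$, by \eqref{eq:DAB} and $D(A_\alpha,A_{\alpha'})\le1$. This must hold for all $2^q$ assignments.
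\end{proof}

\subsection{Logarithmic size is necessary in general}

\begin{proposition}
There are arbitrarily large regret problems in which every portfolio satisfying \eqref{eq:sandwich} has at least $(1-o(1))\log_2|\Phi|$ members.
\end{proposition}

\begin{proof}
By Erd\H{o}s \cite{erdos}, there are tournaments on arbitrarily large vertex sets $V$ in which, for every set of at most $(1-o(1))\log_2|V|$ vertices, some other vertex beats them all. For each $v\in V$, create solutions $A_v,B_v$ and a scenario $s_v$. Put $R(A_v,s_v)=6$ and $R(B_v,s_v)=0$. For $u\ne v$, put $R(B_u,s_v)=6$, and let $R(A_u,s_v)$ be $2$ if $u$ beats $v$ and $4$ otherwise.

Suppose that $u$ beats $v$. Checking $s_u$, $s_v$ and the remaining scenarios gives $D(A_u,A_v)=D(A_u,B_v)=2$. If $Q$ is smaller than the stated bound, some $u$ beats every index occurring in $Q$. Then $R_Q(A_u)=2$, while $\Rm(A_u)=6$.
\end{proof}

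\subsection{Precedence constraints rule out every ratio}

Theorems~\ref{thm:portfolio} and~\ref{thm:rir} hold for all regret problems, but Theorem~\ref{thm:oracle} assumes that $D$ is tractable. This assumption cannot be dropped, even for scheduling with intervals.

Add an acyclic precedence relation to RUPMSS. The machine sequences together with this relation must be acyclic. Each job starts as soon as its predecessors are complete and its machine is free and set up.

\begin{theorem}\label{thm:prec}
For interval RUPMSS with precedence constraints, it is $\Sigma_2^p$-hard to distinguish $R^*=0$ from $R^*=1$. This holds with polynomially bounded integer data and all uncertain intervals equal to $[0,1]$. Unless the polynomial hierarchy collapses, no zero-error algorithm running in expected polynomial time with an NP oracle has a finite approximation ratio.
\end{theorem}

\begin{proof}
We may assume that each clause of $\varphi(\alpha,\beta)$ is nonempty and contains no variable twice. We may also assume that $\alpha_1$ and $\beta_1$ occur exactly in the two clauses $\alpha_1\vee\beta_1$ and $\bar\alpha_1\vee\bar\beta_1$. Adding these clauses on fresh variables does not affect the existence of a blocking assignment. Let there be $g$ clauses and $q$ variables in the group $\beta$, and put $L=2q+g$.

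\emph{Construction.} Arrange \emph{layer jobs}, labelled by literals, in $L$ layers forming three blocks.
\begin{itemize}
\item Left block: for $h=1,\dots,q$, layer $h$ has two jobs, labelled $\beta_h$ and $\bar\beta_h$.
\item Middle block: for $h=1,\dots,g$, layer $q+h$ has one job for each literal of clause $h$.
\item Right block: for $h=1,\dots,q$, layer $L+1-h$ has two jobs, labelled $\beta_h$ and $\bar\beta_h$.
\end{itemize}
We speak of $\alpha$-jobs and $\beta$-jobs according to the label. Each layer job precedes all jobs in the next layer. For any two $\beta$-jobs $u,v$ with complementary labels that lie in different blocks, in layers $h<h'$, add a \emph{link} job that follows $u$ and precedes $v$. Finally, add one isolated job.

Every job has a private machine. On it, a $\beta$-job takes a time in $[0,1]$, an $\alpha$-job takes $1$, a link takes $h'-h-1$, and the isolated job takes $L-1$. Each variable $\alpha_h$ also has a shared machine, on which jobs labelled $\alpha_h$ or $\bar\alpha_h$ take time $0$. On this machine, the setup between complementary labels is $L+1$. All other setups are $0$, and all other processing times are $L+1$.

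For an assignment $\alpha$, let $\pi_\alpha$ put the false $\alpha$-jobs on their shared machines in layer order, and all other jobs on their private machines. These sequences add no precedence relations. Define the \emph{deficit} of a layer job as $1$ minus its duration. The deficit of a path is the sum of the deficits of its layer jobs. A \emph{full path}, meaning a path from layer $1$ to layer $L$, has length $L$ minus its deficit. Therefore
\begin{equation}\label{eq:deficit}
F(\pi_\alpha,s)=L-\min\{1,\ \text{least deficit of a full path}\}.
\end{equation}

Every schedule is dominated by some $\pi_\alpha$. This is clear if it uses a processing or setup time $L+1$. Otherwise each shared machine carries at most one label, and we choose $\alpha$ to make all these labels false. No job then takes longer in $\pi_\alpha$ than in the given schedule. By \eqref{eq:deficit}, it follows that $\Rm(\pi_\alpha)\le1$ for all $\alpha$.

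\emph{A nonblocking assignment has maximum regret $1$.} Let $\varphi(\alpha,\beta)$ hold. Give duration $1$ to the $\beta$-jobs that are true under $\beta$, and $0$ to the others. Each layer has a job of deficit $0$, so $\pi_\alpha$ has makespan $L$. Flip $\alpha_1$ to obtain $\alpha'$, which falsifies one of the two special clauses. Under $\pi_{\alpha'}$, a full path without links visits that clause's layer and has deficit at least $1$. A path with a link contains two complementary $\beta$-jobs, so it also has deficit at least $1$. Thus $\pi_{\alpha'}$ has makespan $L-1$.

\emph{A blocking assignment has maximum regret $0$.} Let $\alpha$ be blocking. Consider a full path $P$ that contains an $\alpha$-job and whose $\alpha$-jobs are all true. We claim that, for some $h$, the path contains a left job $u$ and a right job $v$ of the variable $\beta_h$ such that one of the following holds:
\begin{enumerate}
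\item[(i)] $u$ and $v$ have complementary labels;
\item[(ii)] $u$ and $v$ have the same label, and $P$ contains a middle job $y$ with the complementary label.
\end{enumerate}
Suppose first that $P$ has no link, so that it visits every layer. If (i) fails for all $h$, its left and right jobs define the same assignment $\beta$. Some clause is false under $(\alpha,\beta)$. The job of $P$ in that clause's layer is false, so it is a $\beta$-job, and (ii) holds.

Suppose next that $P$ has a link. Since $P$ visits the middle block, its links enter or leave that block, and there is at most one of each kind. Choose a link of $P$ whose variable $\beta_h$ has the least index. Then $P$ visits both layer $h$ and layer $L+1-h$. If (i) fails for this $h$, the middle endpoint of the chosen link gives (ii). This proves the claim.

In case (i), replace the part of $P$ between $u$ and $v$ by their link. In case (ii), replace it by the link from $u$ to $y$, the job $y$, and the link from $y$ to $v$. The new full path has no $\alpha$-job, and all its layer jobs lie on $P$. In every scenario its deficit is therefore at most that of $P$, and is the same under all schedules $\pi_{\alpha'}$.

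Paths containing a false $\alpha$-job have deficit at least $1$. So the minimum in \eqref{eq:deficit} for $\pi_\alpha$ is unchanged if only paths without $\alpha$-jobs are allowed. Hence $\pi_\alpha$ dominates every $\pi_{\alpha'}$, and $\Rm(\pi_\alpha)=0$.

We have shown that $R^*=0$ if a blocking assignment exists, and $R^*=1$ otherwise. In the first case, an algorithm with a finite ratio returns a schedule of maximum regret zero. In the second case, every schedule is beaten in some scenario whose uncertain times are all $0$ or $1$. One NP query about the returned schedule distinguishes the two cases.
\end{proof}

\section{Conclusion}\label{sec:conc}

Up to a factor of two, maximum regret is regret against logarithmically many fixed solutions. When feasibility and pairwise regret are tractable, polynomially many NP queries suffice in expectation to build a polynomial-size portfolio and to find a $2$-approximation. For unrelated machines with polyhedral processing and setup times, rival cuts and a random objective give iterative relaxation the same guarantee. Unless the polynomial hierarchy collapses, two is exactly the best ratio attainable with such resources, and no finite ratio is attainable once precedence constraints are allowed.

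Our bounds count exact solver calls. We report no computational experiments, and the speed of RIR on the instances of \cite{gao} remains to be tested. It is also open whether the algorithm can be derandomized for general polytopes, and whether a linear objective can match the $O(\log|\Phi|)$ iterations of uniform sampling.

\begin{thebibliography}{99}
\bibitem{gao} C. Gao, W. Wang, and L. Shi. Robust optimization on unrelated parallel machine scheduling with setup times. arXiv:2010.11839, 2020.
\bibitem{ky} P. Kouvelis and G. Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.
\bibitem{abv} H. Aissi, C. Bazgan, and D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. \emph{European Journal of Operational Research}, 197:427--438, 2009.
\bibitem{kz06} A. Kasperski and P. Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters}, 97:177--180, 2006.
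\bibitem{conde} E. Conde. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. \emph{Operations Research Letters}, 38:326--327, 2010.
\bibitem{gc} M. Goerigk and A. Chassein. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754, 2016.
\bibitem{gmp} A. Ganesh, B. M. Maggs, and D. Panigrahi. Robust algorithms for TSP and Steiner tree. In \emph{ICALP}, 2020.
\bibitem{dw} V. G. Deineko and G. J. Woeginger. Pinpointing the complexity of the interval min-max regret knapsack problem. \emph{Discrete Optimization}, 7:191--196, 2010.
\bibitem{gw} C. Gr\"une and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.
\bibitem{gow} C. Gr\"une, J. B. Orlin, and L. Wulf. Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375, 2026.
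\bibitem{kz26} A. Kasperski and P. Zieli\'nski. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.
\bibitem{kdv} P. Kouvelis, R. L. Daniels, and G. Vairaktarakis. Robust scheduling of a two-machine flow shop with uncertain processing times. \emph{IIE Transactions}, 32:421--432, 2000.
\bibitem{xu} X. Xu, W. Cui, J. Lin, and Y. Qian. Robust makespan minimisation in identical parallel machine scheduling problem with interval data. \emph{International Journal of Production Research}, 51:3532--3548, 2013.
\bibitem{artigues} C. Artigues, R. Leus, and F. Talla Nobibon. Robust optimization for resource-constrained project scheduling with uncertain activity durations. \emph{Flexible Services and Manufacturing Journal}, 25:175--205, 2013.
\bibitem{is} M. Inuiguchi and M. Sakawa. Minimax regret solution to linear programming problems with an interval objective function. \emph{European Journal of Operational Research}, 86:526--536, 1995.
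\bibitem{bpps} C. Boutilier, R. Patrascu, P. Poupart, and D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. \emph{Artificial Intelligence}, 170:686--713, 2006.
\bibitem{gs} H. Gilbert and O. Spanjaard. A double oracle approach for minmax regret optimization problems with interval data. arXiv:1602.01764, 2016.
\bibitem{backurs} A. Backurs, L. Roditty, G. Segal, V. Vassilevska Williams, and N. Wein. Towards tight approximation bounds for graph diameter and eccentricities. In \emph{STOC}, 2018.
\bibitem{cg} K. Choudhary and O. Gold. Diameter spanners, eccentricity spanners, and approximating extremal distances. arXiv:1812.01602, 2018.
\bibitem{erdos} P. Erd\H{o}s. On a problem in graph theory. \emph{Mathematical Gazette}, 47:220--223, 1963.
\bibitem{cai} J.-Y. Cai. $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{Journal of Computer and System Sciences}, 73:25--35, 2007.
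\bibitem{ggkn} M. Gilboa, P. W. Goldberg, E. Koutsoupias, and N. Nisan. Complexity of unambiguous problems in $\Sigma_2^P$. arXiv:2510.19084, 2025.
\bibitem{tashma} N. Ta-Shma. A simple proof of the isolation lemma. \emph{Electronic Colloquium on Computational Complexity}, TR15-080, 2015.
\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.
\bibitem{stock} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:1--22, 1976.
\end{thebibliography}

\appendix
\section{Iterative Relaxation without Rival Cuts}\label{app:ir}

For a finite list $S^0\subseteq S$ of scenarios, IR uses the lower bound $\min_\pi\max_{s\in S^0}R(\pi,s)$. A single budget constraint can keep this bound at zero for exponentially many rounds, however the scenarios are selected.

\begin{proposition}
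For every $q\ge1$ there is an instance of polyhedral RUPMSS with two machines, $2q$ jobs and zero setups such that $R^*=1/2$, while the IR bound is zero whenever $|S^0|<\binom{2q}{q}$.
\end{proposition}

\begin{proof}
Let $p_{1k}=q+\xi_k$ and $p_{2k}=q+1-1/(2q)$, where $\xi\in[0,1]^{2q}$ and $\sum_k\xi_k\le q$. Write $\xi(J)=\sum_{k\in J}\xi_k$. A schedule that puts a set $J$ of $q$ jobs on machine $1$ has makespan $q^2+\max\{\xi(J),q-\frac12\}$. Every other schedule has makespan at least $q^2+q$.

In each scenario, some set $J$ of $q$ jobs has $\xi(J)\le q/2\le q-\frac12$. Hence $F^s_*=q^2+q-\frac12$ for all $s$, and $R^*=\frac12$. A scenario gives $J$ positive regret only if $\xi(J)>q-\frac12$. This cannot hold for two different $q$-sets $J$ and $J'$, since then $\xi(J\cup J')>2q-1-|J\cap J'|\ge q$. So fewer than $\binom{2q}{q}$ scenarios leave some schedule with zero regret on the entire list.
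\end{proof}

\end{document}
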